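# Half-Lines and Cliques. A Parameter-Free Leray–Schauder Type Alternative for Variational Inequalities with Completely Continuous Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a completely continuous field on a real Hilbert space, for instance any continuous mapping of $\mathbb R^n$, and let $\Omega$ be a non-empty closed convex set. We prove that if the variational inequality $VI(f,\Omega)$ has no solution, then either $\Omega$ contains a half-line on which the variational inequality has no solution, or $\Omega$ contains a closed convex set on which its solutions are unbounded. Neither monotonicity nor an estimate along a homotopy is assumed. We deduce a necessary and sufficient condition for the solution set to be non-empty and bounded on every non-empty closed convex subset of $\Omega$. A polynomial example satisfies this condition although it has exceptional families of elements in the classical sense. The proof rests on a comparison theorem: when all these solution sets are bounded, their topological indices are determined by the signs of $f$ along half-lines.

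**Key words:** Variational inequalities, Complementarity problems, Exceptional family of elements, Leray–Schauder degree, Valuations on convex sets

## 1. Introduction

For a mapping with no monotonicity property, the standard way to solve a variational inequality on an unbounded set goes back to Leray and Schauder [14]. One joins $f$ to the identity and bounds the solutions of all the intermediate problems at once. The obstruction is an unbounded family of solutions of the problems associated with $f+\mu I$, $\mu>0$. Such families were considered by Smith [16] and, under the name *exceptional family of elements* (EFE), by Isac, Bulavski and Kalashnikov [12]. They were adapted to variational inequalities in [13, 17].

In [11], Isac unified these notions for completely continuous fields on Hilbert spaces. He showed that the coercivity conditions of Karamardian and of Harker and Pang [10] exclude an EFE. He also asked for which mappings the absence of an EFE is necessary for solvability, and suggested that it might be the most general coercivity property available.

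The converse results known to us require some structure. They concern pseudomonotone or quasimonotone mappings [2, 3, 4, 11] or, in the theorem of Ernst and Théra on solvability over all bounded closed convex sets [6], linear operators. Results that derive existence from the behaviour of $f$ along recession directions also use structure, such as generalized monotonicity [3, 7] or a homogeneous leading term [9].

In this paper we give an alternative that holds for every completely continuous field and contains no parameter $\mu$. If $VI(f,\Omega)$ has no solution, then $\Omega$ contains one of two objects:

- a half-line, of direction $d$, on which $\langle f(x),d\rangle<0$;
- an unbounded sequence with $\langle f(x_k),x_j-x_k\rangle\ge0$ for all $j,k$.

The second object consists of exact solutions of one variational inequality for $f$ itself. Thus, if the solutions are bounded on each closed convex subset of $\Omega$, with no uniformity from one subset to another, then solvability on half-lines implies solvability on all non-empty closed convex subsets.

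This gives a two-sided criterion of the kind sought in [11], without any monotonicity. The two objects are absent *if and only if* the solution set is non-empty and bounded on every non-empty closed convex subset of $\Omega$ (Theorem 6.3). The absence of a classical EFE is not necessary for this property, even for polynomial mappings of the plane (Example 7.4).

Since no uniform bound is available, we do not deform $f$ to the identity. Instead we study the topological index as a function of the convex set. We show in Section 4 that it is additive under cuts by hyperplanes, and in Section 5 that it has certain one-sided continuity properties. In Section 6 we prove that these properties determine it. Section 7 contains tests and examples.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $B_r$ is the open ball with centre $0$ and radius $r$, and $\Omega\subset H$ is a non-empty closed convex set. We write $\mathcal C(\Omega)$ for the family of non-empty closed convex subsets of $\Omega$, and $\rightharpoonup$ for weak convergence.

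For $C\in\mathcal C(H)$, the projection $P_C$ is nonexpansive, and $P_Cz$ is the only point of $C$ such that
$$\langle z-P_Cz,\,y-P_Cz\rangle\le0\quad\text{for all }y\in C.\tag{1}$$

The recession cone $C_\infty=\{d: C+\mathbb R_+d\subset C\}$ is closed and convex. If $x_k\in C$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\rightharpoonup d$, then $d\in C_\infty$. In particular $C_\infty\ne\{0\}$ when $C$ is unbounded and finite-dimensional.

**Lemma 2.1.** *Let $D_\alpha,D\in\mathcal C(H)$. Then $P_{D_\alpha}\to P_D$ pointwise in each of the following cases:*

*(i) $(D_\alpha)$ is a net of subsets of $D$, and each point of a dense subset of $D$ eventually belongs to $D_\alpha$;*

*(ii) $(D_\alpha)$ is a decreasing sequence with intersection $D$.*

*Proof.* If $D'\subset D''$, then (1) gives
$$\|P_{D'}z-P_{D''}z\|^2\le\operatorname{dist}(z,D')^2-\operatorname{dist}(z,D'')^2 .$$
This proves (i). In case (ii) it shows that $(P_{D_\alpha}z)$ is a Cauchy sequence. Its limit lies in $D$, at distance at most $\operatorname{dist}(z,D)$ from $z$. □

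A mapping $T$ is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets. A *completely continuous field* is a mapping $f=I-T$ with $T:H\to H$ completely continuous.

We use the existence, additivity, homotopy and reduction properties of the Leray–Schauder degree, and its invariance under uniformly small completely continuous perturbations [5]. We also need the following classical formula.

**Proposition 2.2.** *Let $O\subset\mathbb R^n$ be an open ball and $\Phi:\overline O\to\mathbb R^n$ a Lipschitz mapping without zeros on $\partial O$. If $\rho$ is a continuous function with integral $1$, supported in a sufficiently small neighbourhood of $0$, then*
$$\deg(\Phi,O,0)=\int_O\rho(\Phi(x))\det\Phi'(x)\,dx .$$

*Proof.* See [8, Chapter 5]. □

## 3. Variational inequalities and the classical exceptional families

Let $f=I-T$ be a completely continuous field and $C\in\mathcal C(H)$. We consider the problem
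$$VI(f,C):\quad\text{find }x\in C\text{ such that }\langle f(x),y-x\rangle\ge0\text{ for all }y\in C,$$
and denote its solution set by $S(f,C)$. When $C$ is a cone with dual cone $C^*$, this is the nonlinear complementarity problem
$$x\in C,\qquad f(x)\in C^*,\qquad\langle f(x),x\rangle=0.$$
When $C=H$, it is the equation $x=Tx$.

By (1), $S(f,C)$ is the set of fixed points of $P_CT$. Hence it is compact whenever it is bounded.

**Definition 3.1** ([11]). A family $\{x_r\}\subset\Omega$ with $\|x_r\|\to\infty$ as $r\to\infty$ is an *EFE* for $f$ with respect to $\Omega$ if each $x_r$ solves $VI(f+\mu_rI,\Omega)$ for some $\mu_r>0$.

**Theorem 3.2** (Isac). *If $VI(f,\Omega)$ has no solution, then $f$ has an EFE with respect to $\Omega$.*

*Proof.* See [11, Theorem 5.1 and Proposition 6.1]. □

The notion of EFE depends on the position of the origin, although the solvability of $VI(f,\Omega)$ does not. The families introduced in Section 5 are free of this dependence.

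## 4. A cutting formula for the index

Let $O\subset H$ be bounded and open, with $S(f,C)\cap\partial O=\emptyset$. We put
$$\operatorname{ind}(f,C,O)=\deg(I-P_CT,O,0).$$
If $S(f,C)$ is bounded, we write $\operatorname{ind}(f,C)$ for the common value of this integer over all $O\supset S(f,C)$. We also put $\operatorname{ind}(f,\emptyset)=0$.

A non-zero index implies solvability. If $C$ is bounded, then $P_CT$ maps a large closed ball into its interior, so $\operatorname{ind}(f,C)=1$. If $T$ is constant, then $\operatorname{ind}(f,C)=1$ for every $C\in\mathcal C(H)$.

**Lemma 4.1.** *Suppose that $\operatorname{ind}(f,D,O)$ is defined. Let $P_{D_\alpha}\to P_D$ pointwise, and let the completely continuous mappings $T_\alpha$ converge to $T$ uniformly on $\overline O$. Then, eventually, $\operatorname{ind}(I-T_\alpha,D_\alpha,O)$ is defined and equals $\operatorname{ind}(f,D,O)$.*

*Proof.* The projections are nonexpansive, so they converge uniformly on the relatively compact set $T(\overline O)$. Hence $P_{D_\alpha}T_\alpha\to P_DT$ uniformly on $\overline O$. □

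The next result says that the index is a valuation. The identity between projections in its proof is the one used to prove the additivity of curvature measures of convex bodies [15, Chapter 4]. A related additive index, for height functions on polyhedra, appears in [1].

**Theorem 4.2** (Cutting formula). *Let $C\in\mathcal C(H)$ and let $\ell$ be a continuous affine function. Put $C^\pm=C\cap\{\pm\ell\ge0\}$ and $C^0=C\cap\{\ell=0\}$. If the solution sets on these four sets are bounded, then*
$$\operatorname{ind}(f,C)+\operatorname{ind}(f,C^0)=\operatorname{ind}(f,C^+)+\operatorname{ind}(f,C^-).$$

*Proof.* If $C^0=\emptyset$, then one of the sets $C^\pm$ is $C$ and the other is empty. So assume $C^0\neq\emptyset$, and choose an open ball $O=B_r$ containing the four solution sets. We prove the formula for the indices relative to $O$.

By Lemmas 2.1(i) and 4.1, these indices do not change when the four sets are intersected with a sufficiently large finite-dimensional subspace $E$. We may therefore assume $C\subset E$. By the reduction property, we may then replace $H$ by $E$ and $T$ by $P_ET|_E$. After a uniformly small perturbation, $T$ is smooth. The four fields
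$$\Phi=I-P_CT,\qquad\Phi^0=I-P_{C^0}T,\qquad\Phi^\pm=I-P_{C^\pm}T$$
are now Lipschitz on $\overline O$.

Suppose that $\ell(P_Cz)\ge0$. Then $P_{C^+}z=P_Cz$. If we had $\ell(P_{C^-}z)<0$, then $P_{C^-}z$ would minimize $\|z-\cdot\|$ locally on $C$. It would then equal $P_Cz$, which is impossible. Hence $P_{C^-}z=P_{C^0}z$. The case $\ell(P_Cz)\le0$ is symmetric.

It follows that $(\Phi^+,\Phi^-)=(\Phi,\Phi^0)$ on the closed set $\{x:\ell(P_CTx)\ge0\}$, and $(\Phi^+,\Phi^-)=(\Phi^0,\Phi)$ on its complement. Two Lipschitz mappings have the same derivative almost everywhere on the set where they agree. The formula now follows from Proposition 2.2, applied with the same $\rho$ to the four fields. □

## 5. Two new kinds of exceptional family

**Definition 5.1.** (i) A half-line $L=y+\mathbb R_+d\subset\Omega$, $d\ne0$, is an *exceptional half-line* for $f$ in $\Omega$ if $\langle f(x),d\rangle<0$ for all $x\in L$.

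(ii) A sequence $(x_k)\subset\Omega$ is an *exceptional clique* for $f$ in $\Omega$ if $\|x_k\|\to\infty$ and
$$\langle f(x_k),x_j-x_k\rangle\ge0\quad\text{for all }j,k.$$

**Proposition 5.2.** *(i) The field $f$ has no exceptional clique in $\Omega$ if and only if $S(f,C)$ is bounded for every $C\in\mathcal C(\Omega)$.*

*(ii) A half-line $L=y+\mathbb R_+d\subset\Omega$ is exceptional if and only if $S(f,L)=\emptyset$.*

*(iii) If $S(f,L)$ is bounded, then $h(t)=\langle f(y+td),d\rangle$ has a constant non-zero sign for large $t$. The index $\operatorname{ind}(f,L)$ is $1$ if this sign is positive and $0$ if it is negative.*

*Proof.* (i) A sequence in $S(f,C)$ whose norms tend to infinity is an exceptional clique. Conversely, every term of an exceptional clique solves the variational inequality on the closed convex hull of the clique.

(ii) We have $S(f,L)=\emptyset$ exactly when $h(0)<0$ and $h$ has no zero on $\mathbb R_+$.

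(iii) The zeros of $h$ in $\mathbb R_+$ give solutions, so they are bounded. Points and segments have index $1$, so by Theorem 4.2 we may remove an initial segment of $L$ and assume that $h$ never vanishes. If $h<0$, there is no solution and the index is $0$. If $h>0$, then $y$ is the only solution on $L$ for each field $(1-\lambda)f+\lambda(I-y)$, $0\le\lambda\le1$. Hence the index is $1$. □

We say that $x$ *dominates* $z$ if $\langle f(x),z-x\rangle>0$. The absence of cliques has the following consequence near each direction at infinity.

**Lemma 5.3.** *Suppose that $f$ has no exceptional clique in $\Omega$. Let $G\subset\Omega$ be non-empty and convex, and let $d\in H$. Then there are a finite set $F\subset G$, a number $r>0$ and a weakly open neighbourhood $V$ of $d$ such that no $x\in G$ has all three of the following properties:*

*(a) $\|x\|>r$ and $x/\|x\|\in V$;*

*(b) $x$ dominates every point of $F$;*

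*(c) $d=0$ or $\langle f(x),d\rangle>0$.*

*Proof.* Suppose that such a point exists for every choice of $F$, $r$ and $V$. We construct an exceptional clique.

*The case $d\ne0$.* Assume that $x_1,\dots,x_m\in G$ ($m\ge0$) dominate one another and that the numbers $c_j=\langle f(x_j),d\rangle$ are positive. Take
$$F=\{x_1,\dots,x_m\},\qquad V=\{e:\langle f(x_j),e\rangle>c_j/2\text{ for all }j\le m\},$$
and $r>m$ with $rc_j/2>\langle f(x_j),x_j\rangle$ for all $j\le m$. Let $x_{m+1}$ satisfy (a)–(c). It dominates each $x_j$ by (b), and each $x_j$ dominates it by (a). By (c) the construction can be continued, and it produces an exceptional clique.

*The case $d=0$.* For each $m\ge1$ we construct points $z_1^m,\dots,z_m^m\in G$ that dominate one another and satisfy
$$\|z_m^m\|>m,\qquad\|z_j^{m+1}-z_j^m\|\le2^{-m}\quad(j\le m).$$
The limits $x_j=\lim_mz_j^m$ then lie in $\Omega$ and satisfy $\|x_j\|\ge j-1$. By continuity of $f$, they form an exceptional clique.

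Since $G$ is unbounded, $z_1^1$ exists. Suppose that the points $z_j=z_j^m$, $j\le m$, are given. Choose $\eta\in(0,2^{-m}]$ so small that they still dominate one another after each is moved by at most $\eta$. The set
$$Q=\{z_j-Tw:\ j\le m,\ \|w-z_j\|\le\eta\}$$
is relatively compact. Hence there is a weakly open neighbourhood $V$ of $0$ such that $|\langle q,e\rangle|<\eta/2$ for all $q\in Q$ and all unit vectors $e\in V$.

Let $x\in G$ satisfy (a) and (b) for this $V$, for $F=\{z_1,\dots,z_m\}$ and for a large $r>m+1$. The unit vectors $e_j=(x-z_j)/\|x-z_j\|$ differ from $x/\|x\|$ by at most $2\|z_j\|/r$. So, if $r$ is large enough,
$$\|x-z_j\|>\eta\qquad\text{and}\qquad|\langle q,e_j\rangle|<\eta\quad(q\in Q,\ j\le m).$$

The point $z_j'=z_j+\eta e_j$ lies strictly between $z_j$ and $x$. Hence it belongs to $G$ and is dominated by $x$. Moreover,
$$\langle f(z_j'),e_j\rangle=\eta+\langle z_j-Tz_j',e_j\rangle>0,$$
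so $z_j'$ dominates $x$. We take $z_j^{m+1}=z_j'$ for $j\le m$, and $z_{m+1}^{m+1}=x$. □

Lemma 5.3 concerns strict inequalities, whereas solutions satisfy only non-strict ones. When the index is non-zero, a small perturbation supplies the strictness.

**Lemma 5.4.** *Let $D\subset C$ be non-empty closed convex sets. Let $O$ be a bounded open set with $\operatorname{ind}(f,D,O)\ne0$ and $S(f,C)\cap O=\emptyset$. Then there are a point $y\in D\cap O$ and points*
$$x_m\in(1-t_m)D+t_mC,\qquad0<t_m<1,$$
*converging to $y$, such that:*

*(i) each $z\in D$ is dominated by $x_m$ for all large $m$;*

*(ii) if $e\in D_\infty$ and $\langle y,e\rangle>0$, then $\langle f(x_m),e\rangle>0$ for all large $m$.*

*Proof.* For $0\le t\le1/2$ put
$$\psi_t(w)=(1-t)w+tP_CTw,\qquad f_t(w)=f(\psi_t(w))-t^2w .$$
Then $f_t=(1-t-t^2)(I-T_t)$, where
$$T_tw=\frac{T\psi_t(w)-tP_CTw}{1-t-t^2}.$$
The mapping $(t,w)\mapsto T_tw$ is completely continuous, and $T_0=T$. Therefore the set
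$$\{(t,w)\in[0,1/2]\times\overline O:\ w=P_DT_tw\}$$
is compact, and it does not meet $\{t\}\times\partial O$ for small $t$. By homotopy invariance and compactness, there are positive numbers $t_m\to0$ and solutions $y_m\in O$ of $VI(f_{t_m},D)$ that converge to some $y\in S(f,D)\cap O$.

Put $p_m=P_CTy_m$ and $x_m=(1-t_m)y_m+t_mp_m$. Then $x_m\to y$ and $p_m\to p=P_CTy$. Since $y\in C\setminus S(f,C)$, we have $p\ne y$, and (1) gives
$$\langle f(y),y-p\rangle\ge\|y-p\|^2>0 .$$

The variational inequality satisfied by $y_m$ reads
$$\langle f(x_m),z-y_m\rangle\ge t_m^2\langle y_m,z-y_m\rangle\qquad(z\in D).\tag{2}$$
Consequently
$$t_m^{-1}\langle f(x_m),z-x_m\rangle\ge\langle f(x_m),y_m-p_m\rangle+t_m\langle y_m,z-y_m\rangle .$$
The right-hand side tends to $\langle f(y),y-p\rangle>0$, which proves (i). To obtain (ii), take $z=y_m+e$ in (2). □

We call a non-empty set $G\subset C$ an *ideal* of $C$ if $(1-t)G+tC\subset G$ for $0\le t<1$. An ideal is convex and dense in $C$. We need two examples: $C$ itself, and the set $C\cap\{\ell<s\}$, if it is non-empty, where $\ell$ is affine and $\ell\le s$ on $C$.

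The next proposition takes the place of the usual a priori estimate. It does not bound the solutions, but it shows that the distant ones have total index zero.

**Proposition 5.5.** *Suppose that $f$ has no exceptional clique in $\Omega$. Let $G$ be an ideal of $C\in\mathcal C(\Omega)$ and let $W\subset H$ be non-empty and weakly compact. Then there are finite sets $F\subset G$ and $Y\subset W$, a weakly open set $V\supset W$ and a number $r_0>0$ with the following property.*

*Let $D\in\mathcal C(\Omega)$ and $r\ge r_0$ satisfy*
$$F\subset D\subset G,\qquad Y\subset D_\infty,\qquad y/\|y\|\in V\ \text{ for all }y\in D\text{ with }\|y\|>r .$$
*Then $\operatorname{ind}(f,D,B_r)=\operatorname{ind}(f,D)$ whenever the left-hand side is defined.*

*Proof.* For each $d\in W$ let $F_d$, $r_d$, $V_d$ be given by Lemma 5.3. If $d\ne0$, shrink $V_d$ so that $\langle e,d\rangle>0$ for all $e\in V_d$. Choose a finite set $Y\subset W$ such that $V=\bigcup_{d\in Y}V_d$ contains $W$. Put $F=\bigcup_{d\in Y}F_d$, and choose $r_0\ge\max_{d\in Y}r_d$ with $S(f,C)\subset B_{r_0}$.

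Suppose that the two indices differ. For large $R$, the shell $O=B_R\setminus\overline{B_r}$ then satisfies the hypotheses of Lemma 5.4. Let $y$ and $x_m$ be given by that lemma, and choose $d\in Y$ with $y/\|y\|\in V_d$.

Since $G$ is an ideal, $x_m\in G$. For large $m$, the point $x_m$ has property (a) of Lemma 5.3, for $r_d$ and $V_d$, because $x_m\to y$. It has property (b), for $F_d$, by Lemma 5.4(i), and property (c) by Lemma 5.4(ii). This is a contradiction. □

**Corollary 5.6.** *Suppose that $f$ has no exceptional clique in $\Omega$, and let $G$ be an ideal of $C\in\mathcal C(\Omega)$. Let $(D_\alpha)$ be a net in $\mathcal C(\Omega)$ with $D_\alpha\subset G$. Assume that each point of $G$ eventually belongs to $D_\alpha$, and that each $d\in C_\infty$ eventually belongs to $(D_\alpha)_\infty$. Then eventually*
$$\operatorname{ind}(f,D_\alpha)=\operatorname{ind}(f,C).$$

*Proof.* Apply Proposition 5.5 with $W=C_\infty\cap\overline{B_1}$. We have $y/\|y\|\in V$ for all $y\in C$ of sufficiently large norm. Otherwise a sequence of such unit vectors would converge weakly to a point of $W\setminus V$.

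Fix $r\ge r_0$ so large that this holds for $\|y\|>r$ and that $S(f,C)\subset B_r$. By Lemmas 2.1(i) and 4.1 and Proposition 5.5, eventually
$$\operatorname{ind}(f,C)=\operatorname{ind}(f,D_\alpha,B_r)=\operatorname{ind}(f,D_\alpha).\qquad\square$$

## 6. The alternative theorem

**Theorem 6.1** (Comparison theorem). *Let $f$ and $g$ be completely continuous fields without exceptional cliques in $\Omega$. Suppose that, for every half-line $y+\mathbb R_+d\subset\Omega$, the numbers $\langle f(y+td),d\rangle$ and $\langle g(y+td),d\rangle$ have the same sign for all large $t$. Then*
$$\operatorname{ind}(f,C)=\operatorname{ind}(g,C)\quad\text{for every }C\in\mathcal C(\Omega).$$

*Proof.* All the indices are defined, by Proposition 5.2(i). Put
$$\nu(C)=\operatorname{ind}(f,C)-\operatorname{ind}(g,C).$$

*Step 1. Reduction to finite dimension.* Apply Corollary 5.6 with $G=C$ to the net of sets $C\cap E$, where $E$ runs over the finite-dimensional subspaces containing a fixed point of $C$. It gives $\nu(C)=\nu(C\cap E)$ for some $E$.

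It is therefore enough to prove that $\nu$ vanishes on the closed convex subsets of $\Omega\cap A$, for every affine subspace $A$ of finite dimension $n$. We use induction on $n$.

The function $\nu$ vanishes on bounded sets. It vanishes on half-lines by Proposition 5.2(iii), and hence on lines by Theorem 4.2. This settles $n\le1$.

Let $n\ge2$. By Theorem 4.2 and the induction hypothesis,
$$\nu(D)=\nu(D\cap\{\ell\le0\})+\nu(D\cap\{\ell\ge0\})\tag{3}$$
for every closed convex $D\subset\Omega\cap A$ and every non-constant affine function $\ell$ on $A$.

*Step 2. If a non-constant affine function $\ell$ on $A$ is bounded on $D$, then $\nu(D)=0$.* We may assume $D\ne\emptyset$. Let $a=\inf_D\ell$ and $b=\sup_D\ell$. If $a=b$, the induction hypothesis applies. Otherwise put
$$u(s)=\nu(D\cap\{\ell\le s\})\quad(a<s\le b),\qquad v(s)=\nu(D\cap\{\ell\ge s\})\quad(a\le s<b).$$
All these sets have recession cone $D_\infty$, because $\ell$ is bounded on $D$.

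Apply Corollary 5.6 to the set $D\cap\{\ell\le s\}$ and its ideal $D\cap\{\ell<s\}$. It shows that $u(\sigma)=u(s)$ for all $\sigma<s$ close to $s$. In the same way, $v(\sigma)=v(s)$ for all $\sigma>s$ close to $s$.

By (3), $u+v=\nu(D)$ on $(a,b)$. Hence both functions are locally constant from both sides, and so they are constant on $(a,b)$. The one-sided statements at the endpoints show that these constants are $u(b)=\nu(D)$ and $v(a)=\nu(D)$. Thus $2\nu(D)=\nu(D)$, and $\nu(D)=0$.

*Step 3. Concentration in one direction.* Suppose that $\nu(C)\ne0$ for some closed convex $C\subset\Omega\cap A$. Choose affine coordinates $\xi_1,\dots,\xi_n$ on $A$, and cut $C$ by all the hyperplanes $\xi_i=0$ and $\xi_i=\pm\xi_j$, $i\ne j$. By (3), $\nu$ is non-zero on one of the pieces. Replacing $C$ by that piece, and changing the signs and the order of the coordinates, we may assume
$$0\le\xi_i\le\xi_1\ \text{ on }C\qquad(2\le i\le n).$$

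We now bisect repeatedly, as in Goursat's proof of Cauchy's theorem. By (3), for $2\le i\le n$ there are nested intervals $[\alpha_i^k,\beta_i^k]\subset[0,1]$ of length $2^{-k}$ such that the sets
$$C_k=C\cap\{\alpha_i^k\xi_1\le\xi_i\le\beta_i^k\xi_1,\ 2\le i\le n\}$$
satisfy $\nu(C_k)\ne0$ for all $k$.

Let $d_i$ be the common point of the intervals $[\alpha_i^k,\beta_i^k]$. Let $d$ be the vector parallel to $A$ with coordinates $(1,d_2,\dots,d_n)$. Each $C_k$ is unbounded, so it has a recession direction whose first coordinate is $1$. These directions converge to $d$. Hence $d\in C_\infty$.

*Step 4. The contradiction.* Apply Proposition 5.5 to $f$ and to $g$, with $G=C$ and $W=\{d/\|d\|\}$. We may take the same $F$, $V$ and $r_0$ for both fields, with $F\ne\emptyset$. Choose $M>0$ so large that
$$D=C\cap\{|\xi_i-d_i\xi_1|\le M,\ 2\le i\le n\}$$
contains $F$. Since $n\ge2$, Step 2 gives $\nu(D)=0$.

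The sets
$$D_k=C\cap\{\alpha_i^k\xi_1-M\le\xi_i\le\beta_i^k\xi_1+M,\ 2\le i\le n\}$$
decrease to $D$, and $d\in(D_k)_\infty$. We obtain $C_k$ from $D_k$ by $2(n-1)$ successive cuts. On each discarded piece, one of the non-constant functions $\xi_i-\alpha_i^k\xi_1$, $\xi_i-\beta_i^k\xi_1$ is bounded. By (3) and Step 2,
$$\nu(D_k)=\nu(C_k)\ne0\quad\text{for all }k.\tag{4}$$

If $y\in D_k$ and both $k$ and $\|y\|$ tend to infinity, then $\xi_1(y)\to\infty$ and $y/\xi_1(y)\to d$. So there are $k_0$ and $r\ge r_0$ such that $y/\|y\|\in V$ whenever $k\ge k_0$, $y\in D_k$ and $\|y\|>r$. Increase $r$ so that $B_r$ contains $S(f,D)$ and $S(g,D)$.

For large $k$, Lemmas 2.1(ii) and 4.1 and Proposition 5.5 give
$$\operatorname{ind}(f,D)=\operatorname{ind}(f,D_k,B_r)=\operatorname{ind}(f,D_k),$$
and the same holds for $g$. Hence $\nu(D_k)=\nu(D)=0$, which contradicts (4). □

**Theorem 6.2** (Alternative theorem). *Let $f$ be a completely continuous field and $\Omega$ a non-empty closed convex set. Then at least one of the following holds:*

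*(1) $VI(f,\Omega)$ has a solution;*

*(2) $f$ has an exceptional half-line in $\Omega$;*

*(3) $f$ has an exceptional clique in $\Omega$.*

*If (2) and (3) both fail, then $\operatorname{ind}(f,C)=1$ for every $C\in\mathcal C(\Omega)$.*

*Proof.* Suppose that (2) and (3) fail. By Proposition 5.2, on every half-line in $\Omega$ the number $\langle f(y+td),d\rangle$ has a constant non-zero sign for large $t$. This sign is positive, since otherwise a tail of the half-line would be exceptional.

The identity $g=I$ has the same signs. It has no exceptional clique, because $S(I,C)=\{P_C0\}$. By Theorem 6.1, $\operatorname{ind}(f,C)=\operatorname{ind}(I,C)=1$ for every $C\in\mathcal C(\Omega)$. In particular (1) holds. □

**Theorem 6.3** (An exact criterion). *For a completely continuous field $f$ and a non-empty closed convex set $\Omega$, the following are equivalent:*

*(i) $f$ has neither an exceptional half-line nor an exceptional clique in $\Omega$;*

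*(ii) $S(f,C)$ is bounded for every $C\in\mathcal C(\Omega)$, and non-empty whenever $C$ is a half-line;*

*(iii) $S(f,C)$ is non-empty and compact for every $C\in\mathcal C(\Omega)$;*

*(iv) $S(f,C)$ is bounded and $\operatorname{ind}(f,C)=1$ for every $C\in\mathcal C(\Omega)$.*

*Proof.* Clearly (iv) ⇒ (iii) ⇒ (ii). Proposition 5.2 gives (ii) ⇒ (i), and Theorem 6.2 gives (i) ⇒ (iv). □

The implication (iii) ⇒ (iv) shows that solvability of this kind is automatically stable.

**Corollary 6.4.** *Assume the conditions of Theorem 6.3, and let $C\in\mathcal C(\Omega)$. Let the completely continuous fields $f_m$ converge to $f$ uniformly on bounded sets, and let $C_m\in\mathcal C(H)$ satisfy $P_{C_m}\to P_C$ pointwise. Then, for each $\varepsilon>0$ and all large $m$, the problem $VI(f_m,C_m)$ has a solution within distance $\varepsilon$ of $S(f,C)$.*

*Proof.* Apply Lemma 4.1 to the open $\varepsilon$-neighbourhood of $S(f,C)$. □

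**Remark 6.5.** These results cover complementarity problems on arbitrary closed convex cones, and all continuous mappings of $\mathbb R^n$.

Other comparison fields can also be used. For example, $-I$ has no exceptional clique in $\mathbb R^n$, since along a subsequence with $x_k/\|x_k\|\to d$ we would have $\langle x_k,d\rangle\le0$ for all $k$. Suppose that a continuous $f:\mathbb R^n\to\mathbb R^n$ has no exceptional clique, and that $\langle f(y+td),d\rangle$ is eventually negative on every half-line. Then $\operatorname{ind}(f,\mathbb R^n)=(-1)^n$ by Theorem 6.1, so $f$ has a zero.

## 7. Mappings without exceptional cliques

Condition $(\theta)$ of [11] requires that every distant $x\in\Omega$ satisfy $\langle f(x),x-z\rangle\ge0$ for some $z\in\Omega$ with $\|z\|<\|x\|$. In test (a) below, the comparison point may have arbitrarily large norm. Test (b) is a strict form of the $\delta$-pseudomonotonicity used in the proof of [11, Theorem 7.2].

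**Corollary 7.1.** *Let $f$ be a completely continuous field without exceptional half-lines in $\Omega$. Each of the following assumptions implies that $S(f,C)$ is non-empty and compact for every $C\in\mathcal C(\Omega)$.*

*(a) Whenever $y,x_k\in\Omega$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\rightharpoonup d$, there are $k$ and $t\ge0$ such that $\langle f(x_k),x_k-y-td\rangle>0$.*

*(b) For each $y\in\Omega$ there is $\delta(y)$ such that $x\in\Omega$, $\|x\|>\delta(y)$ and $\langle f(y),x-y\rangle\ge0$ imply $\langle f(x),x-y\rangle>0$.*

*(c) Every unbounded subset of $\Omega$ contains two points $x,y$ with $\langle f(x)-f(y),x-y\rangle>0$.*

*Proof.* By Theorem 6.3, it suffices to exclude an exceptional clique $(x_k)$. Passing to a subsequence, assume $x_k/\|x_k\|\rightharpoonup d$. The closed convex hull of the clique contains $x_1+\mathbb R_+d$, and each $x_k$ solves the variational inequality on this hull. So (a) fails with $y=x_1$. The same choice of $y$ violates (b). Adding the inequalities for $(j,k)$ and $(k,j)$ shows that (c) fails. □

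Assumption (c) is not affected by adding a constant to $f$. This yields a surjectivity theorem.

**Corollary 7.2.** *Let $f$ be a completely continuous field such that $-f$ is monotone on no unbounded subset of $\Omega$. Suppose that $\sup_{t\ge0}\langle f(y+td),d\rangle=+\infty$ on every half-line in $\Omega$. Then $VI(f-q,C)$ has a solution for all $q\in H$ and all $C\in\mathcal C(\Omega)$. In particular, if $\Omega=H$, then $f$ is onto.* □

The next example shows that Theorem 6.2 reaches problems to which Theorem 3.2 does not apply.

**Example 7.3** (A solvable polynomial mapping). For $x=(a,b)\in\mathbb R^2$ put $p=a-b^2$. Fix $q\in\mathbb R^2$ and let
$$f(x)=\big((p^2-2)a,\ (p^2-1)b^3\big)-q .$$
We claim that $S(f,C)$ is non-empty and compact for every $C\in\mathcal C(\mathbb R^2)$.

Let $Z=\{x:p^2<2,\ f_1(x)<0\}$. For fixed $y$, the expression
$$\langle f(x),x-y\rangle=(p^2-2)a(a-y_1)+(p^2-1)b^3(b-y_2)-\langle q,x-y\rangle\tag{5}$$
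tends to $+\infty$ as $\|x\|\to\infty$ outside $Z$. It is enough to check this along sequences of two kinds.

- If $|p|\to\infty$, it is clear after division by $p^2$.
- If $p$ stays bounded, then $a=b^2+O(1)\to+\infty$ and $(p^2-2)a\ge\min(0,q_1)$. Hence $p^2\ge2-o(1)$, and (5) is at least $(1-o(1))b^4-O(b^2)$.

Along every half-line $|p|\to\infty$, so the half-line eventually leaves $Z$. By (5), it is not exceptional. A sequence tending to infinity in $Z$ has limit direction $d=(1,0)$ and satisfies $\langle f(x_k),d\rangle<0$, so $\langle f(x_k),x_k-y-td\rangle>0$ for large $t$. Thus Corollary 7.1(a) applies and proves the claim.

**Example 7.4** (Its classical exceptional families). The mapping of Example 7.3 has an EFE with respect to $\mathbb R^2_+$, and also with respect to $\mathbb R^2$. This remains true if the regularizing term $x$ is replaced by $w(x)=N(x-c)$, for any $c\in\mathbb R^2$ and any positive definite matrix $N$.

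To see this, consider for large $r$ the arc $\|x\|=r$, $b>0$, $0\le p\le5/4$. On it $f_1<0<w_1$, and $w_2/w_1$ is bounded independently of $r$. As $r\to\infty$, the ratio $f_2/f_1$ tends to $+\infty$ at the end $p=0$ and to $-\infty$ at the end $p=5/4$. By the intermediate value theorem, the arc contains a point $x_r$ with
$$f(x_r)+\mu_rw(x_r)=0,\qquad\mu_r>0 .$$
By [11, Section 6], condition $(\theta)$, the Karamardian condition and the Harker–Pang condition all fail on these two sets.

The last two examples concern the sharpness of the hypotheses.

**Example 7.5.** In Theorem 6.3(ii), it is not enough to assume boundedness on polyhedra. Let $f=\nabla\varphi$, where $\varphi(a,b)=(a-b^2)^2-b$. The restriction of $\varphi$ to each line is a polynomial tending to $+\infty$ at both ends. Hence no half-line is exceptional.

The mapping $f$ has no zero. Solutions on a polyhedron therefore lie on its boundary, which consists of finitely many segments and half-lines, and so they are bounded. Nevertheless $VI(f,\mathbb R^2)$ has no solution.

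The clique predicted by Theorem 6.2 lies on the curve $a=b^2+\sqrt b$, $b\ge1$. Every point of this curve minimizes $\varphi$ on the convex set $\{b\ge1,\ a\ge b^2+\sqrt b\}$.

**Example 7.6.** Complete continuity cannot be omitted, even for monotone affine mappings. On $\ell^2$ let $f(x)=((x_k-1)/k)_{k\ge1}$. This mapping is strictly monotone, so it has no exceptional clique. Also $\langle f(y+td),d\rangle\to+\infty$ on every half-line. But $f$ has no zero.

## 8. Comments and open problems

Theorem 6.3 is exact for the property that *all* non-empty closed convex subsets of $\Omega$ have non-empty bounded solution sets. It does not characterize solvability on a single set. On a single set, Theorems 3.2 and 6.2 complement each other. The mapping of Example 7.3 is covered only by the second. The zero mapping of $\mathbb R^n$, which has exceptional cliques but no EFE, is covered only by the first.

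We leave three questions open.

(I) In the absence of exceptional cliques, Theorem 6.1 shows that the exceptional half-lines determine $\operatorname{ind}(f,C)$. Is there an explicit formula, for instance in terms of an Euler characteristic of the set of these half-lines?

(II) Does Theorem 6.2 hold for bounded demicontinuous operators of class $(S)_+$ on reflexive Banach spaces?

(III) Does Theorem 6.2 remain true if the inequalities of the clique are required to be strict for $j\ne k$, while the inequality on the half-line is relaxed to $\langle f(x),d\rangle\le0$?

## References

1. Banchoff, T. (1967) Critical points and curvature for embedded polyhedra, *J. Differential Geom.* 1, 245–256.
2. Bianchi, M., Hadjisavvas, N. and Schaible, S. (2004) Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities, *J. Optim. Theory Appl.* 122, 1–17.
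3. Crouzeix, J. P. (1997) Pseudomonotone variational inequality problems: existence of solutions, *Math. Programming* 78, 305–314.
4. Daniilidis, A. and Hadjisavvas, N. (1999) Coercivity conditions and variational inequalities, *Math. Programming* 86, 433–438.
5. Deimling, K. (1985) *Nonlinear Functional Analysis*, Springer.
6. Ernst, E. and Théra, M. (2009) A converse to the Lions–Stampacchia theorem, *ESAIM Control Optim. Calc. Var.* 15, 810–817.
7. Facchinei, F. and Pang, J. S. (2003) *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer.
8. Fonseca, I. and Gangbo, W. (1995) *Degree Theory in Analysis and Applications*, Oxford University Press.
9. Gowda, M. S. and Sossa, D. (2019) Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Programming* 177, 149–171.
10. Harker, P. T. and Pang, J. S. (1990) Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications, *Math. Programming* 48, 161–220.
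11. Isac, G. (2005) Complementarity problems and variational inequalities. A unified approach of solvability by an implicit Leray–Schauder type alternative, *J. Global Optim.* 31, 405–420.
12. Isac, G., Bulavski, V. A. and Kalashnikov, V. V. (1997) Exceptional families, topological degree and complementarity problems, *J. Global Optim.* 10, 207–225.
13. Isac, G. and Zhao, Y. B. (2000) Exceptional family of elements and the solvability of variational inequalities for unbounded sets in infinite dimensional Hilbert spaces, *J. Math. Anal. Appl.* 246, 544–556.
14. Leray, J. and Schauder, J. (1934) Topologie et équations fonctionnelles, *Ann. Sci. École Norm. Sup.* 51, 45–78.
15. Schneider, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press.
16. Smith, T. E. (1984) A solution condition for complementarity problems: with an application to spatial price equilibrium, *Appl. Math. Comput.* 15, 61–69.
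17. Zhao, Y. B. and Han, J. Y. (1999) Exceptional family of elements for a variational inequality problem and its applications, *J. Global Optim.* 14, 313–330.
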